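# Joint Bidding and Load Balancing without Idle Datacenters: Why Is Pattern Search Optimal?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of a cloud provider that routes random workloads among datacenters while bidding for electricity in day-ahead markets. Zhang, Deng, Chen, and Wang showed that this non-convex, infinite-dimensional problem is solved by quantile bids nested inside a pattern search. We give a short, self-contained proof. One linear lower bound on the cost shows that the bids are optimal and that the routing problem is convex, and then certifies that the accumulation points of the search are globally optimal. The bounded workloads need only a joint density, with no smoothness. The convergence statement requires that no datacenter be idle in the limit, which holds whenever each region must serve a positive fraction of its workload locally. The original proof uses this condition implicitly, and we show that the statement is false without it.**

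## I. Introduction

A provider with several datacenters can lower its electricity bill by geographical load balancing (GLB) and by bidding in day-ahead markets. Zhang, Deng, Chen, and Wang [1] optimize the two decisions jointly. Their main result [1, Theorem 3] says that a nested-loop algorithm converges to a global optimum. It rests on a convex reduction [1, Theorem 1] and a closed-form bid [1, Theorem 2].

The proof in [1] obtains convexity from separate homogeneity and subadditivity results, and obtains the bid from a three-case analysis of a derivative. It then argues that the optimized cost is smooth, by differentiating a convolution of densities and applying the inverse function theorem. Finally, it invokes the convergence theory of Lewis and Torczon [2].

Our proof charges each unit of demand a *shadow price*: the rebate price if the datacenter has a surplus, and the expected real-time price otherwise. The resulting bill is linear in the routing and does not depend on the bids. It never exceeds the true cost, and it equals the true cost at the decision from which it was built. Such prices are classical in newsvendor duality [3], [4]. Our contribution is to let them carry the whole proof.

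▷ After fixing the algorithm and the model in Secs. II and III, we prove the convex reduction and the optimality of the bid in Secs. IV-A and IV-B.

▷ In Sec. IV-C, we prove convergence to the optimal set, provided that no accumulation point has an idle datacenter. We differentiate nothing and quote no result about pattern search. The smoothness and mutual independence of the workloads, both assumed in [1], are not needed.

▷ In Sec. V, we show that the proviso on idle datacenters cannot be deleted, even under all the hypotheses listed in [1, Theorem 3].

Theorems 1–3 below are numbered as in [1].

## II. Pattern Search Preliminary

The outer loop of [1] is the general pattern search (GPS) of [2]. We need only its definition.

Let $\Phi$ be a function on a polytope $\mathcal A\subseteq[0,1]^{N\times N}$, given by finitely many constraints $\langle a_k,\alpha\rangle\le b_k$, where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Let $K(\alpha,\varepsilon)$ be the cone of all $d$ such that $\langle a_k,d\rangle\le0$ for every constraint whose hyperplane is within distance $\varepsilon$ of $\alpha$.

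A *run* is an infinite sequence of points $\alpha^t\in\mathcal A$, step sizes $\Delta_t>0$, and patterns $D_t$ obeying three rules.

- **Moves.** Iteration $t$ is a *success* or a *failure*. At a success, $\alpha^{t+1}\in\alpha^t+\Delta_t\mathbb Z^{N\times N}$ and $\Phi(\alpha^{t+1})<\Phi(\alpha^t)$. At a failure, $\alpha^{t+1}=\alpha^t$. A failure is allowed only if no feasible point $\alpha^t+\Delta_td$ with $d\in D_t$ has a smaller value than $\alpha^t$.
- **Step sizes.** $\Delta_{t+1}=\theta^{w_t}\Delta_t$ for a fixed rational $\theta>1$. The $w_t$ are bounded integers, negative exactly at failures.
- **Patterns.** Each $D_t$ is a subset of a fixed finite set of integer matrices. For a fixed $\varepsilon^*>0$, it contains generators of the cone $K(\alpha^t,\varepsilon)$ for every $\varepsilon\in[0,\varepsilon^*]$.

## III. System Model and Problem Formulation

### A. Workload and Routing

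Region $i\in\{1,\dots,N\}$ generates a workload $U_i\in[0,\bar u_i]$. We assume throughout that $U=(U_1,\dots,U_N)$ has a joint density. This includes the independent workloads with continuously differentiable densities treated in [1].

A GLB decision $\alpha$ sends the fraction $\alpha_{ij}$ of $U_i$ to datacenter $j$. The feasible polytope $\mathcal A$, assumed nonempty, consists of the $\alpha\in[0,1]^{N\times N}$ that vanish on forbidden routes and satisfy, for all $i,j$,

$$\sum_k\alpha_{ik}\ge1,\qquad \alpha_{ii}\ge\lambda_i,\qquad \sum_k\alpha_{kj}\bar u_k\le C_j .$$

The demand of datacenter $j$ is $V_j(\alpha)=\sum_i\alpha_{ij}U_i$, with distribution function $F_{j,\alpha}$. We call datacenter $j$ *idle* if column $j$ of $\alpha$ is zero. Otherwise $F_{j,\alpha}$ is continuous, because $U$ lies in any given hyperplane with probability zero.

### B. Prices and Bidding Curves

Market $j$ has a day-ahead price $P_j\ge0$, independent of $U$, and an expected real-time price $\mu_j>0$. Surplus electricity is sold back at the fraction $\beta\in[0,1)$ of the day-ahead price. Buying $x\ge0$ at price $p$ and then meeting demand $v\ge0$ therefore costs

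$$c_j(p,x,v)=px-\beta p(x-v)^++\mu_j(v-x)^+ .$$

A bidding curve is a non-increasing function $q_j:[0,\infty)\to[0,\infty)$ giving the quantity bought at each price. Let $\mathcal Q$ be the set of these curves, and let $\hat{\mathcal Q}_j$ consist of those that vanish on $[\mu_j,\infty)$.

When the market $j$ is understood, write $\hat p=\min\{p,\mu_j\}$. Define

$$\tau_j(p)=\frac{\mu_j-\hat p}{\mu_j-\beta\hat p},\qquad q_j^*(p;\alpha)=\min\{x\ge0:F_{j,\alpha}(x)\ge\tau_j(p)\}.\tag{1}$$

This is the bid of [1, Eq. (18)], written so that $F_{j,\alpha}$ need not be invertible. The function $\tau_j$ takes values in $[0,1]$, is non-increasing, and vanishes on $[\mu_j,\infty)$. Hence $q_j^*(\cdot\,;\alpha)\in\hat{\mathcal Q}_j$. We write $q^*(\alpha)$ for the tuple of these curves.

### C. Problem Formulation

With unit bandwidth costs $z_{ij}\ge0$, the expected total cost [1, Eqs. (9), (12)] is

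$$J(q,\alpha)=\sum_j\mathbb E\,c_j\big(P_j,q_j(P_j),V_j(\alpha)\big)+\sum_{i,j}z_{ij}\alpha_{ij}\,\mathbb EU_i .$$

There are three problems.

- **P1:** minimize $J(q,\alpha)$ over $\alpha\in\mathcal A$ and $q_j\in\mathcal Q$.
- **P2:** minimize $J(q,\alpha)$ over $\alpha\in\mathcal A$ and $q_j\in\hat{\mathcal Q}_j$.
- **P3:** minimize $\Phi(\alpha)=J(q^*(\alpha),\alpha)$ over $\alpha\in\mathcal A$.

Algorithm 1 of [1] runs GPS on **P3**, starting at the identity matrix, and bids according to (1).

## IV. A Short Proof of Optimality

### A. The Convex Reduction

**Theorem 1:** *Problem **P2** is convex. Resetting each $q_j$ to zero on $[\mu_j,\infty)$ never increases $J$. Hence **P1** and **P2** have the same optimal value, and every solution of **P2** solves **P1**.*

*Proof:* The coefficient of $p$ in $c_j$ is $x-\beta(x-v)^+\ge0$, and $\beta\hat p\le\mu_j$. Therefore

$$c_j(p,x,v)\ \ge\ c_j(\hat p,x,v)=\hat p\,x+\max_{y\in\{\beta\hat p,\ \mu_j\}}y\,(v-x),\tag{2}$$

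with equality if $p\le\mu_j$ or $x=0$.

For curves in $\hat{\mathcal Q}_j$, equality holds at every price. Each electricity cost is then an expectation of a maximum of two linear functions of $(q,\alpha)$. The feasible set is convex, so **P2** is convex.

For $p\ge\mu_j$, the choice $y=\mu_j$ in (2) gives $c_j(p,x,v)\ge\mu_jv=c_j(p,0,v)$. This proves the second claim. ■

### B. Inner Loop: Optimal Bids from Shadow Prices

**Theorem 2:** *For every $\alpha\in\mathcal A$, the bids $q^*(\alpha)$ minimize $J(\cdot,\alpha)$ over $\mathcal Q^N$. Moreover, $\Phi$ is convex and continuous.*

The proof consists of choosing $y$ in (2) well. If datacenter $j$ is not idle, let $R_j(\alpha)=F_{j,\alpha}(V_j(\alpha))$ be the *rank* of its demand. If it is idle, use the rank of $U_j$ instead. In both cases $R_j(\alpha)$ is uniform on $[0,1]$ and independent of $P_j$. Define the shadow price $Y_j$ and the matrix $g$ by

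$$Y_j(\alpha)=\begin{cases}\beta\hat P_j,&R_j(\alpha)<\tau_j(P_j),\\ \mu_j,&\text{otherwise,}\end{cases}\qquad g_{ij}(\alpha)=\mathbb E\big[(Y_j(\alpha)+z_{ij})\,U_i\big].$$

Since $0\le Y_j\le\mu_j$, the map $g$ is bounded.

***Proposition* 1:** *For all $\alpha,\alpha'\in\mathcal A$ and $q\in\mathcal Q^N$,*

$$J(q,\alpha')\ \ge\ \langle g(\alpha),\alpha'\rangle,\tag{3}$$

*with equality when $\alpha'=\alpha$ and $q=q^*(\alpha)$.*

*Proof:* Fix $j$, drop it from the notation, and condition on $P=p$. Put $Y=Y(\alpha)$ and $x=q(p)$. The rank is uniform, so

$$\mathbb EY=\mu-\tau(p)(\mu-\beta\hat p)=\hat p .$$

Taking $y=Y$ in (2) therefore cancels the bid:

$$\mathbb E\,c\big(p,x,V(\alpha')\big)\ \ge\ \hat p\,x+\mathbb E\big[Y\,(V(\alpha')-x)\big]=\mathbb E\big[Y\,V(\alpha')\big].$$

Average over $p$, sum over $j$, and add the bandwidth cost to obtain (3).

Now let $\alpha'=\alpha$ and $x=q^*(p;\alpha)$. Then (2) is an equality, because $q^*\in\hat{\mathcal Q}$. If the datacenter is not idle, (1) shows that $R(\alpha)<\tau(p)$ exactly when $V(\alpha)<x$. Thus $Y$ attains the maximum in (2). If it is idle, then $V(\alpha)=x=0$ and either choice attains the maximum. ■

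*Proof of Theorem 2:* Taking $\alpha'=\alpha$ in Proposition 1 proves the first claim. Taking $q=q^*(\alpha')$ and using the equality case gives

$$\Phi(\alpha')=\langle g(\alpha'),\alpha'\rangle=\max_{\alpha\in\mathcal A}\,\langle g(\alpha),\alpha'\rangle .\tag{4}$$

A maximum of linear functions with bounded coefficients is convex and Lipschitz. ■

### C. Outer Loop: Global Optimality from Failed Iterations

**Theorem 3:** *Consider any run of GPS on **P3** such that no accumulation point has an idle datacenter. This condition is automatic if every $\lambda_j>0$. Then $\Phi(\alpha^t)$ converges to the common optimal value of **P1**, **P2**, and **P3**. Every accumulation point $\bar\alpha$ solves **P3**, and $(q^*(\bar\alpha),\bar\alpha)$ solves **P1** and **P2**.*

We first prove one fact about the shadow prices and one about the step sizes. The second is Torczon's lattice argument [6].

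***Proposition* 2:** *The map $g$ is continuous at every $\alpha\in\mathcal A$ with no idle datacenter.*

*Proof:* Let $\alpha^n\to\alpha$ in $\mathcal A$. Fix $j$, and put $V=V_j(\alpha)$ and $F=F_{j,\alpha}$. Since $U$ is bounded, $|V_j(\alpha^n)-V|\le\delta_n$ for constants $\delta_n\to0$. Hence $F(x-\delta_n)\le F_{j,\alpha^n}(x)\le F(x+\delta_n)$ for all $x$. For large $n$, datacenter $j$ is not idle at $\alpha^n$, so

$$F(V-2\delta_n)\le R_j(\alpha^n)\le F(V+2\delta_n).$$

As $F$ is continuous, $R_j(\alpha^n)\to R_j(\alpha)$. Thus $Y_j(\alpha^n)\to Y_j(\alpha)$ outside the null event $\{R_j(\alpha)=\tau_j(P_j)\}$. Bounded convergence gives $g(\alpha^n)\to g(\alpha)$. ■

***Proposition* 3:** *Every run has a sequence of failures along which $\Delta_t\to0$.*

*Proof:* Suppose that $\inf_t\Delta_t>0$. A success requires $\Delta_t\le1$, since $\mathcal A\subseteq[0,1]^{N\times N}$. The successes therefore use only finitely many step sizes $\Delta_0\theta^k$. As $\theta$ is rational, these are integer multiples of a single $h>0$.

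All iterates then lie in the finite set $\mathcal A\cap(\alpha^0+h\mathbb Z^{N\times N})$. Each success strictly lowers $\Phi$, so eventually every iteration fails. This forces $\Delta_t\to0$, a contradiction.

Hence $\inf_t\Delta_t=0$. Only failures shrink the step, and they do so by a bounded factor. The failures that produce a new smallest step thus form the required sequence. ■

*Proof of Theorem 3:* Take the failures of Proposition 3, and pass to a subsequence on which $\alpha^t\to\bar\alpha$ and $D_t=D$ is constant. Put $K=K(\bar\alpha,0)$. This cone contains $\alpha-\bar\alpha$ for every $\alpha\in\mathcal A$.

Choose $\varepsilon\in(0,\varepsilon^*]$ smaller than the distance from $\bar\alpha$ to every constraint hyperplane that misses it. Then $K(\alpha^t,\varepsilon)=K$ for large $t$ in the subsequence, so $D\cap K$ generates $K$.

Let $d\in D\cap K$. For large $t$, the point $\alpha^t+\Delta_td$ is feasible: $d$ respects the constraints that are tight at $\bar\alpha$, and the others have slack. Since iteration $t$ fails, (4) gives

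$$0\le\Phi(\alpha^t+\Delta_td)-\Phi(\alpha^t)\le\Delta_t\,\big\langle g(\alpha^t+\Delta_td),\,d\big\rangle .$$

Divide by $\Delta_t$ and apply Proposition 2 to get $\langle g(\bar\alpha),d\rangle\ge0$. This inequality extends from the generators to all of $K$. By Proposition 1, every feasible $(q,\alpha)$ of **P1** now satisfies

$$J(q,\alpha)\ \ge\ \langle g(\bar\alpha),\alpha\rangle\ \ge\ \langle g(\bar\alpha),\bar\alpha\rangle\ =\ J(q^*(\bar\alpha),\bar\alpha)=\Phi(\bar\alpha).$$

So $\Phi(\bar\alpha)$ is the optimal value of all three problems. The full sequence $\Phi(\alpha^t)$ is non-increasing and $\Phi$ is continuous. Hence the sequence converges to this value, and every accumulation point attains it. ■

**Remarks.** (i) By compactness, the distance from $\alpha^t$ to the optimal set tends to zero. If the optimal routing is unique, $\alpha^t$ converges to it. This is the sense of convergence in [1] as well, since the theory it invokes [2] concerns accumulation points. (ii) By (4), $g(\alpha)$ is a subgradient of $\Phi$ at $\alpha$, given explicitly as an expectation.

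## V. Impact of Idle Datacenters

The statement of [1, Theorem 3] does not mention idle datacenters. Its proof excludes them, because it differentiates the density of $V_j$ and inverts its distribution function. Neither operation is possible when $V_j\equiv0$. The following example shows that the exclusion cannot be dropped. It plays no part in the proofs above.

***Proposition* 4:** *There is an instance with $N=2$, $\lambda_1=\lambda_2=0$, and independent workloads with continuously differentiable densities, on which a run of GPS from the identity matrix $I$ converges to a non-optimal point.*

*Proof:* Let $U_1,U_2$ be independent with density $30u^2(1-u)^2$ on $[0,1]$. Allow all routes, and take $C_j=3$, $\beta=0$, $\mu_j=1$, and independent prices uniform on $[0,1]$.

Here $\tau_j(p)=1-p$ on $[0,1]$, so $\mathbb E[Y_j\mid U]=R_j$. By the proof of Proposition 1, the optimal electricity cost of the demand $V=aU_1+bU_2$ is

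$$H(a,b)=\mathbb E[VR]=\tfrac12\,\mathbb E\max\{aU_1+bU_2,\ a\tilde U_1+b\tilde U_2\},$$

where $\tilde U$ is an independent copy of $U$. The function $H$ is symmetric, convex, and positively homogeneous. With $m=H(1,1)/2>0$, it follows that $H(a,b)\ge(a+b)m$.

Also $\gamma=H(1,0)-m$ is positive. Indeed,

$$\max\{U_1+U_2,\tilde U_1+\tilde U_2\}\le\max\{U_1,\tilde U_1\}+\max\{U_2,\tilde U_2\},$$

and the inequality is strict with probability $1/2$.

Set $z_{21}=\gamma/\mathbb EU_2$ and all other $z_{ij}=0$, so that

$$\Phi(\alpha)=H(\alpha_{11},\alpha_{21})+H(\alpha_{12},\alpha_{22})+\gamma\alpha_{21}.$$

The identity costs $2m+2\gamma$. The routing $\alpha^\circ$ that sends everything to datacenter 1 costs $2m+\gamma$. Sending everything to datacenter 2 costs $2m$.

The capacities never bind, so $\mathcal A$ is a product of two triangles. With $E_{ij}$ the matrix units, its edge directions are $\pm E_{i1}$, $\pm E_{i2}$, and $\pm(E_{i1}-E_{i2})$ for $i=1,2$. They form a valid pattern for small $\varepsilon^*$, and we let the search try only these directions. With $\Delta_0=1$, the move from $I$ to $\alpha^\circ$ is a success.

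At $\alpha^\circ$, every feasible trial raises one entry $\alpha_{i2}$ to some $s\in(0,1]$, and possibly lowers $\alpha_{i1}$ by $s$. Its cost is at least

$$(2-s)m+s(m+\gamma)+\gamma(1-s)=2m+\gamma .$$

All later iterations therefore fail, and the run stays at the non-optimal point $\alpha^\circ$. ■

**Remark.** Idleness can be prevented at an arbitrarily small cost. Suppose that $I\in\mathcal A$, as Algorithm 1 of [1] requires, and replace each $\lambda_j$ by $\max\{\lambda_j,\eta\}$ with $0<\eta\le1$. Theorem 3 then applies. If $\alpha^*$ solves the original problem, then $(1-\eta)\alpha^*+\eta I$ is feasible for the new one. By convexity, the optimal cost rises by at most $\eta\,(\Phi(I)-\Phi(\alpha^*))$.

## VI. Related Work

Table I sets our argument beside that of [1], the only earlier proof of the theorem known to us.

**TABLE I.** Ingredients of the two proofs.

| Step | Proof in [1] | This paper |
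|---|---|---|
| Convexity of **P2** | Homogeneity and subadditivity (Appendices A, B) | Formula (2) |
| Optimal bid | Derivative analysis in three price ranges | Inequality (3) |
| Convexity of **P3** | A second convexity argument (Appendix C) | Inequality (3) |
| Regularity | Smooth densities, convolution, inverse function theorem | Bounded convergence |
| Global optimality | Convergence theorem of [2], then KKT conditions | Lattice argument and (3) |

**Joint Bidding and GLB.** The model, the bid (1), the algorithm, and the original forms of Theorems 1–3 are from [1]. Yu *et al.* [8] study datacenters that jointly bid one quantity in one market. They express the optimal cost through quantiles and share it according to marginal contributions.

**Newsvendor Duality and Risk Measures.** At a fixed price, (1) is the classical critical-fractile rule. Dual prices that bound the newsvendor cost linearly are used to find core allocations by Chen and Zhang [3]; see also Montrucchio and Scarsini [4]. Proposition 1 applies that idea at each day-ahead price. The quantities $\mathbb E[Y_jU_i]$ correspond to the risk contributions of spectral risk measures studied by Tasche [5]. Zhou and Yuan [9] give the related derivative formulas under smoothness assumptions. We use none of these results, since the continuity in Proposition 2 suffices.

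**Pattern Search.** The rules in Sec. II are those of Lewis and Torczon [2], and Proposition 3 is due to Torczon [6]. Passing to the limit along failed iterations is the refining-subsequence method of Audet and Dennis [7]. Here (4) takes the place of their generalized derivatives. It is well known that direct search can stall at a kink [10], and Proposition 4 shows that this happens within the present model.

## VII. Concluding Remarks

One shadow-price inequality explains why quantile bids are optimal, why the routing problem is convex, and why pattern search approaches the global optimum when no datacenter is idle in the limit. The argument has limitations. Like [1], it assumes a price-taking provider and prices independent of the workloads. It gives no convergence rate. When several routings are optimal, it gives convergence to the optimal set and does not single out one limit.

## References

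[1] Y. Zhang, L. Deng, M. Chen, and P. Wang, "Joint bidding and geographical load balancing for datacenters: Is uncertainty a blessing or a curse?" Technical report.

[2] R. M. Lewis and V. Torczon, "Pattern search methods for linearly constrained minimization," *SIAM J. Optim.*, vol. 10, no. 3, pp. 917–941, 2000.

[3] X. Chen and J. Zhang, "A stochastic programming duality approach to inventory centralization games," *Operations Research*, vol. 57, no. 4, pp. 840–851, 2009.

[4] L. Montrucchio and M. Scarsini, "Large newsvendor games," *Games and Economic Behavior*, vol. 58, no. 2, pp. 316–337, 2007.

[5] D. Tasche, "Expected shortfall and beyond," arXiv:cond-mat/0203558, 2002.

[6] V. Torczon, "On the convergence of pattern search algorithms," *SIAM J. Optim.*, vol. 7, no. 1, pp. 1–25, 1997.

[7] C. Audet and J. E. Dennis, Jr., "Analysis of generalized pattern searches," *SIAM J. Optim.*, vol. 13, no. 3, pp. 889–903, 2003.

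[8] Z. Yu, Y. Guo, M. Pan, and Y. Gong, "Aggregation-based datacenter energy management in wholesale electricity markets," arXiv:1707.02631, 2017.

[9] K. Zhou and M. Yuan, "Efficient and adaptive estimation of portfolio weights with spectral risk measures," arXiv:2609.31994, 2026.

[10] T. G. Kolda, R. M. Lewis, and V. Torczon, "Optimization by direct search: New perspectives on some classical and modern methods," *SIAM Review*, vol. 45, no. 3, pp. 385–482, 2003.
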